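\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\T}{\top}
\newcommand{\V}{\mathbf V}
\newcommand{\F}{\mathbf F}
\newcommand{\I}{\mathbf I}
\newcommand{\Gam}{\mathbf\Gamma}
\newcommand{\Sig}{\mathbf\Sigma}
\newcommand{\The}{\mathbf\Theta}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\bf Near-Minimax Long-Run Covariance Matrix Estimation for High-Dimensional Gaussian Time Series with Asynchronous Mean Shifts}
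\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-run covariance matrix of $p$ time series of length $n$ when each series has up to $J$ mean shifts, of arbitrary size and at dates of its own, and a H\"older trend between them. For stationary Gaussian noise we determine the minimax operator-norm risk up to powers of $\log(np)$. The noise classes require no sparsity and contain approximate factor models with weak or strong factors. The shifts enter the rate through two terms, one governed by the Frobenius norm of a matrix bounding the spectral density and the other by its trace. A closed-form estimator, tuned with the class parameters, attains the rate by clipping difference statistics and reweighting them exponentially. We also determine, again up to logarithms, the rates for bandable matrices and for the long-run variance of the cross-sectional average. In the last problem, with bounded spectral density and $J\ge2$, the effective number of shifts is $J\sqrt p$. The lower bounds show that shifts in individual series can be statistically indistinguishable from a stationary common factor.
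\end{abstract}

\section{Introduction}

Suppose that we observe $\bm X_t=\bm\mu_t+\bm Z_t\in\R^p$ for $t=1,\dots,n$, where $\bm\mu_t$ is an unknown deterministic mean and $\{\bm Z_t\}$ is centered and stationary. Procedures based on partial sums of the data are calibrated by the long-run covariance matrix
\[
\V:=\sum_{k\in\mathbb Z}\Gam_k,\qquad \Gam_k:=\E(\bm Z_0\bm Z_k^\T).
\]
The kernel estimators of \citet{nw} and \citet{andrews} mistake movements of the mean for serial dependence. The usual remedy is to difference the data first \citep{wz,chan,bw}. In high dimensions, \citet{cww} and \citet{lcww} apply robust M-estimation to block differences, one matrix entry at a time.

The closest work to ours is \citet{lsf}. They bound the entrywise error of a difference-based estimator and deduce operator-norm rates for sparse and bandable $\V$. Their means are bounded, and either share a common set of break dates or have controlled total variation. They give no lower bounds, and they pose the extension to nonsparse matrices with an approximate factor structure as an open problem.

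Outside the sparse setting a new difficulty appears. The series in a large panel need not shift at the same dates. This hardly matters for one entry of $\V$, which involves only two series. But a linear combination of all the series can have $pJ$ shifts, possibly far more than $n$, so that every stretch of time is affected. It is not evident whether the effective number of shifts is then $J$, $pJ$, or something else.

After differencing, asynchronous shifts resemble cellwise outliers \citep{alq}. For independent observations, \citet{lp} bound the operator-norm error when cells are corrupted independently of one another, which excludes the coordinated patterns that matter here. Another line of work treats outliers as mean-shifted copies of a Gaussian law; see \citet{ccnt} and \citet{kg} for a scalar variance, and \citet{dikp} for a mean vector with known covariance. There, most observation vectors are entirely clean. Spurious factors are known to arise from breaks in loadings \citep{be} and from integrated noise \citep{ow}. Those results describe the behavior of factor estimators, whereas our lower bounds apply to every procedure.

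This paper determines the cost of asynchronous shifts for Gaussian noise, up to logarithmic factors. Let the spectral density be bounded by a matrix $\F$ with diagonal entries at most one, and let $\epsilon$ be the fraction of time blocks in which a given series shifts. The operator-norm error caused by the shifts is then
\begin{equation}\label{eq:law}
\epsilon\,\|\F\|_F+\epsilon^2p .
\end{equation}
We show that both terms are attainable and both are unavoidable. Optimizing the block length gives a minimax rate with four terms (Theorem~\ref{thm:minimax}). The result covers approximate factor models of any strength, and so answers the question of \citet{lsf} in the Gaussian case. It also yields the near-minimax rate for bandable matrices, which improves their tapering rate by a power of $n$ (Theorem~\ref{thm:band}). For the long-run variance of the cross-sectional average under weak cross-sectional dependence, the effective number of shifts is $J\sqrt p$ as soon as $J\ge2$ (Theorem~\ref{thm:contrast}). Thus two shifts per series can already make the classical rate unattainable when $p<n$. To our knowledge, these are the first lower bounds for long-run covariance estimation that separate asynchronous from common shifts.

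Several ingredients come from earlier work. Weighting by a Gaussian density and inverting its effect goes back at least to \citet{windham}. \citet{dikp} use weights of roughly the form $\exp(-\|\bm x\|^2/\sqrt p)$ against mean-shift outliers. Moment matching is a standard source of lower bounds \citep{lns}, and \citet{wbcl} use it to hide variance in a rough mean. The new steps are an analysis of the weights when the covariance is unknown and no block is clean, and a construction of step functions that imitate a stationary factor.

Section~\ref{sec:methods} presents the estimator and the results, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Methods}\label{sec:methods}

\subsection{Clipped and reweighted difference-based estimation}

Fix $q>0$ and $\beta\in(0,1]$. We write $\|\cdot\|$ for the Euclidean or operator norm and set $L:=\log(np)$. Unless stated otherwise, $p\ge2$ and $n\ge n_0$. The constants $c,C,n_0$ depend only on the fixed exponents and on the fixed functions and constants named below. In particular, they do not depend on $n,p,J,H,\lambda$ or $\lambda_F$.

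\begin{assumption}[Asynchronous piecewise-H\"older means]\label{ass:mean}
For each $j\le p$ there is a partition of $\{1,\dots,n\}$ into at most $J+1$ intervals, depending on $j$, such that
\[
|\mu_{tj}-\mu_{t'j}|\le H(|t-t'|/n)^\beta
\]
whenever $t$ and $t'$ lie in the same interval. Here $J\ge0$ is an integer and $H\ge0$. This class is denoted by $\cM(J,H)$.
\end{assumption}

The sizes and spacings of the jumps are unrestricted.

\begin{assumption}[Gaussian noise with a spectral envelope]\label{ass:noise}
The process $\{\bm Z_t\}$ is centered, stationary and Gaussian, and $\sum_k|k|^q\|\Gam_k\|\le\lambda$. For some unknown real symmetric matrix $\F$,
\[
\sum_k\Gam_ke^{-\mathrm ik\omega}\preceq\F\ \text{ for all }\omega,\qquad
\max_jF_{jj}\le1,\qquad \|\F\|\le\lambda,\qquad \|\F\|_F\le\lambda_F .
\]
Here $1\le\lambda\le p$ and $\max(\lambda,\sqrt p)\le\lambda_F\le\sqrt{\lambda p}$. This class is denoted by $\cZ(\lambda,\lambda_F)$.
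\end{assumption}

\begin{remark}
The class $\cZ(1,\sqrt p)$ describes weak cross-sectional dependence. Now consider a Gaussian approximate factor model $\bm Z_t=\mathbf B\bm f_t+\bm e_t$ with $r$ factors. Suppose that $\mathbf B$ has bounded row norms, $\|\mathbf B\|^2\le\lambda$, and the autocovariances of $(\bm f_t,\bm e_t)$ have bounded $(1+|k|)^q$-weighted sum in operator norm. Then $C(\mathbf B\mathbf B^\T+\I)$ is an envelope. After a change of units, the model belongs to $\cZ(\lambda,\lambda_F)$ with $\lambda_F^2=\min(r\lambda^2+p,\lambda p)$.
\end{remark}

The estimator is built in three steps.

\paragraph{Differencing.} Fix $g\in C^\infty(\R)$ that vanishes outside $(0,1)$, is positive on $(0,1/2)$ and satisfies $g(1-x)=-g(x)$. For a block length $\ell\ge3$, let $d_{\ell,i}\propto g(i/\ell)$ with $\sum_{i=1}^\ell d_{\ell,i}^2=1$. These weights sum to zero. Define
\[
\bm D_t:=\sum_{i=1}^\ell d_{\ell,i}\bm X_{(t-1)\ell+i},\qquad t=1,\dots,N:=\lfloor n/\ell\rfloor,\qquad \epsilon:=J/N .
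\]

\paragraph{Clipping and reweighting.} Fix an odd, nondecreasing $C^2$ function $\psi$ with $|\psi|\le2$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. Put $\psi_\tau(x):=\tau\psi(x/\tau)$, applied coordinatewise. With $C_0$ a sufficiently large constant, set
\[
\tau:=32\sqrt L,\qquad \theta^{-1}:=C_0L(\lambda_F+\epsilon p),\qquad
\bm Y_t:=\psi_\tau(\bm D_t),\qquad w_t:=e^{-\theta\|\bm Y_t\|^2/2}.
\]
Weights of this form turn the law $N(0,\Sig)$ into $N(0,\Sig(\I+\theta\Sig)^{-1})$. We therefore define
\[
\widehat\The_\ell:=\frac{\sum_tw_t\bm Y_t\bm Y_t^\T}{\sum_tw_t},\qquad
\widehat\Sig_\ell:=\begin{cases}\widehat\The_\ell(\I-\theta\widehat\The_\ell)^{-1},&\|\widehat\The_\ell\|\le2\lambda,\\ \mathbf0,&\text{otherwise.}\end{cases}
\]

\paragraph{Extrapolation.} Let $i_0:=\lceil q/2\rceil$, and let $c_1,\dots,c_{i_0}$ solve $\sum_ic_ii^{-2j}=\mathbf 1\{j=0\}$ for $0\le j<i_0$. The estimator is
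\[
\widehat\V:=\sum_{i=1}^{i_0}c_i\widehat\Sig_{i\ell}.
\]
For $q\le2$ it is simply $\widehat\Sig_\ell$. It can be computed in $O(np^2+p^3)$ operations.

\begin{theorem}[Operator-norm error]\label{thm:upper}
Suppose Assumptions~\ref{ass:mean} and \ref{ass:noise} hold and $3\le\ell\le n/i_0$. With probability at least $1-C(np)^{-3}$,
\[
\|\widehat\V-\V\|\le C\left\{\lambda\ell^{-q}+L\sqrt{\frac{\lambda p\ell}{n}}+L\lambda_F\frac{J\ell}{n}+Lp\Big(\frac{J\ell}{n}\Big)^2+pH^2\ell\Big(\frac\ell n\Big)^{2\beta}\right\}.
\]
\end{theorem}

The weights discount any block whose shift has squared length much larger than $1/\theta$. Each coordinate is shifted in at most a fraction $\epsilon$ of the blocks, so the remaining blocks contribute a bias of order $\epsilon/\theta$ in any direction. The scale $1/\theta$ must exceed $\lambda_F$, the fluctuation of $\|\bm Y_t\|^2$ due to noise. It must also exceed $\epsilon p$, which is roughly the average squared length of a clipped shift. These two requirements produce \eqref{eq:law}.

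\subsection{Minimax rate}

Define
\begin{equation}\label{eq:R}
R:=\min\left\{1,\ \Big(\frac{p}{\lambda n}\Big)^{\frac q{2q+1}}+\Big(\frac{J\lambda_F}{\lambda n}\Big)^{\frac q{q+1}}+\Big(\frac{J^2p}{\lambda n^2}\Big)^{\frac q{q+2}}+\Big(\frac{pH^2}{\lambda n^{2\beta}}\Big)^{\frac q{q+1+2\beta}}\right\}.
\end{equation}

\begin{theorem}[Minimax rate up to logarithms]\label{thm:minimax}
For all parameter values allowed in Assumptions~\ref{ass:mean} and \ref{ass:noise},
\[
cL^{-12}\lambda R\ \le\ \inf_{\widetilde\V}\ \sup_{\cM(J,H)\times\cZ(\lambda,\lambda_F)}\E\|\widetilde\V-\V\|\ \le\ CL\lambda R ,
\]
where the infimum is over all estimators. The estimator $\widehat\V$ with $\ell=3\lceil R^{-1/q}\rceil$ attains the upper bound.
\end{theorem}

Table~\ref{tab} gives three examples. The first two have the same ratio $p/\lambda$ and the same rate without shifts, yet they tolerate different numbers of shifts. In the second, the panel may contain $n^{31/20}$ shifts in total with no loss in rate.

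\begin{table}[ht]
\centering
\caption{Consequences of \eqref{eq:R} for $q=2$ and $H=0$, in orders of magnitude.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Setting & $p$ & $(\lambda,\lambda_F)$ & $R$ at $J=0$ & unchanged up to & $R\asymp1$ from\\
\midrule
Weak dependence & $n^{1/2}$ & $(1,\sqrt p)$ & $n^{-1/5}$ & $J=n^{9/20}$ & $J=n^{3/4}$\\
Weak factors & $n$ & $(\sqrt p,\sqrt p)$ & $n^{-1/5}$ & $J=n^{11/20}$ & $J=n^{3/4}$\\
Strong factors & any & $(p,p)$ & $n^{-2/5}$ & $J=n^{2/5}$ & $J=n$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Unknown number of shifts]
The method of \citet{lepski} removes the need to know $J$. For $J$ in the grid $\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, let $\widehat\V_J$ be the estimator tuned for $J$, and let $r_J=CL\lambda R$ be its high-probability bound. Choose the smallest $J$ such that $\|\widehat\V_J-\widehat\V_{J'}\|\le2r_{J'}$ for all grid points $J'\ge J$. The mean classes are nested. Hence, with probability at least $1-C(np)^{-2}$, the error is at most $3r_{J^*}$, where $J^*$ is the first grid point not below the true $J$.
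\end{remark}

\subsection{Bandable matrices}

For fixed $\nu>0$, let $\cZ_\nu$ consist of the members of $\cZ(1,\sqrt p)$ with $\max_r\sum_{s:|r-s|>k}|V_{rs}|\le k^{-\nu}$ for all integers $k\ge1$. Put
\[
R_\nu:=\min\left\{1,\ n^{-\frac1{2+1/q+1/\nu}}+\Big(\frac Jn\Big)^{\frac1{1+1/q+1/(2\nu)}}+\Big(\frac{H^2}{n^{2\beta}}\Big)^{\frac1{1+(1+2\beta)/q+1/\nu}}\right\}.
\]

\begin{theorem}[Bandable class]\label{thm:band}
If $p\ge2n^{1/(2\nu+1)}$, then
\[
cL^{-12}R_\nu\le\inf_{\widetilde\V}\sup_{\cM(J,H)\times\cZ_\nu}\E\|\widetilde\V-\V\|\le CLR_\nu .
\]
\end{theorem}

As in \citet{czz}, the upper bound is obtained by controlling small diagonal blocks in operator norm. With a negligible mean effect, Corollary~2.1 and Theorem~2.4 of \citet{lsf} give the rate $(\log p/n)^{q\nu/\{(2q+1)(\nu+1)\}}$. For $q=2$ and $\nu=1$ their exponent is $1/5$, whereas the optimal exponent is $2/7$.

\subsection{Linear contrasts}

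Inference on a cross-sectional average, as in \citet{dk}, requires only one quadratic form in $\V$. Under weak cross-sectional dependence a simpler estimator suffices, and Gaussianity can be dropped.

\begin{assumption}[Weak cross-sectional dependence]\label{ass:lin}
Either $\{\bm Z_t\}\in\cZ(1,\sqrt p)$, or $\bm Z_t=\sum_{a\ge0}\mathbf A_a\bm\varepsilon_{t-a}$ with $\sum_a(1+a)^q\|\mathbf A_a\|\le K_0$ for a fixed $K_0$. In the second case the $\bm\varepsilon_t$ are i.i.d., with independent centered coordinates of sub-Gaussian norm at most $K_0$.
\end{assumption}

Take $\tau=C_0\sqrt L$ in the definition of $\bm Y_t$. For a unit vector $\bm u$, let
\[
\widehat v_\ell(\bm u):=\frac1N\sum_t\min\{(\bm u^\T\bm Y_t)^2,\tau^2\},\qquad
\widehat v(\bm u):=\sum_{i=1}^{i_0}c_i\widehat v_{i\ell}(\bm u).
\]

\begin{theorem}[Contrasts]\label{thm:contrast}
{\rm(i)} Suppose Assumptions~\ref{ass:mean} and \ref{ass:lin} hold, $p\ge1$ and $3\le\ell\le n/i_0$. Let $\mathcal U\subset\R^p$ be a subspace of dimension $d$, and suppose that
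\[
a_n:=\ell^{-q}+\sqrt{(d+L)\ell/n}+LJ\sqrt p\,\ell/n+pH^2\ell(\ell/n)^{2\beta}\le1 .
\]
With probability at least $1-C(np)^{-3}$, we have $|\widehat v(\bm u)-\bm u^\T\V\bm u|\le Ca_n$ for all unit $\bm u\in\mathcal U$.

{\rm(ii)} Let $\bm u=p^{-1/2}(1,\dots,1)^\T$ and $J\ge2$. Then
\[
cL^{-12}R_{\rm av}\le\inf_{\widetilde v}\sup_{\cM(J,H)\times\cZ(1,\sqrt p)}\E|\widetilde v-\bm u^\T\V\bm u|\le CLR_{\rm av},
\]
where
\[
R_{\rm av}:=\min\left\{1,\ n^{-\frac q{2q+1}}+\Big(\frac{J\sqrt p}{n}\Big)^{\frac q{q+1}}+\Big(\frac{pH^2}{n^{2\beta}}\Big)^{\frac q{q+1+2\beta}}\right\}.
\]
\end{theorem}

Consider $J=2$ and $H=0$. If the two dates are common to all series, part (i) applied to the scalar series $\bm u^\T\bm X_t$ gives the rate $n^{-q/(2q+1)}$, up to a logarithm, for every $p$. If the dates may differ, part (ii) shows that this rate is lost once $p$ exceeds $n^{2q/(2q+1)}$ by a power of $n$. At $p=n^2$ no estimator converges at a polynomial rate.

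With $d=p$, a symmetric matrix $\mathbf A$ minimizing $\sup_{\|\bm u\|=1}|\bm u^\T\mathbf A\bm u-\widehat v(\bm u)|$ has operator-norm error at most $2Ca_n$. The rate of Theorem~\ref{thm:minimax} for $\lambda=1$ is therefore also attainable, in probability, for sub-Gaussian linear processes. We do not claim that this last matrix can be computed efficiently.

\subsection{Means that imitate a factor}

The lower bounds rest on the following statement.

\begin{proposition}\label{prop:test}
Let $d\ge2$, $1\le\ell\le n$, $0<\delta\le d$ and $\bm u=d^{-1/2}(1,\dots,1)^\T$. Let $\kappa\ge C\log(nd)$ be an integer. Suppose one of the following holds:
\begin{itemize}
\item[\rm(a)] $J\ge2$ and $\delta\le\kappa^{-12}\min(1,\sqrt d\,J\ell/n)$;
\item[\rm(b)] $J\ge\kappa$ and $\delta\le\kappa^{-12}d\,(J\ell/n)^2$;
\item[\rm(c)] $\delta\le\kappa^{-12}dH^2\ell(\ell/n)^{2\beta}$;
\item[\rm(d)] $\delta\le\sqrt{\ell/n}$.
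\end{itemize}
Then there are $d$-dimensional random means $\bm\mu^0,\bm\mu^1\in\cM(J,H)$ and centered stationary Gaussian processes $\bm G^0,\bm G^1$ with the following two properties.
\begin{enumerate}
\item $\Cov(\bm G^i_0,\bm G^i_k)=\delta\,\omega(k)\mathbf P_i$, where $\mathbf P_1=\bm u\bm u^\T$, $\mathbf P_0\in\{\mathbf 0,\I/d\}$, and $\omega$ is a probability mass function on $\{|k|<2\ell\}$.
\item The two laws of $(\bm\mu^i_t+\bm\varepsilon_t+\bm G^i_t)_{t\le n}$ are within total variation distance $1/2$. Here the $\bm\varepsilon_t$ are i.i.d.\ $N(0,\I)$ and the three summands are independent.
\end{enumerate}
\end{proposition}

In words, a stationary common factor with long-run variance $\delta$ cannot be reliably detected. In case (a), it is imitated by rare episodes in which up to about $\sqrt d$ series shift together for $\ell$ periods. In case (b), shifts occur all the time, and the balance between their two possible size distributions follows the path of the factor.

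\section{Conclusion}\label{sec:conc}

For Gaussian noise, we have determined up to logarithms how accurately a nonsparse or bandable long-run covariance matrix can be estimated when every series shifts at its own dates. The estimator locates no break and works when no block of the sample is free of shifts.

Several questions remain. We have not optimized the logarithmic factors, and the tuning uses the class parameters other than $J$. The reweighting step relies on Gaussianity, and we do not know whether \eqref{eq:law} holds for non-Gaussian weak factors. Finally, the lower bound for the cross-sectional average needs two shifts per series, so the case $J=1$ of that problem is open.

\appendix
\section{Appendix: Proofs of Theorems}

\subsection{Preliminary facts}

Write $\bm D_t=\bm m_t+\bm s_t+\bm U_t$, where $\bm U_t$ is the differenced noise, with covariance $\Sig_\ell$. Let $S_t$ be the set of coordinates for which block $t$ meets more than one interval of the partition. The vectors $\bm m_t$ and $\bm s_t$ are the restrictions of $\E\bm D_t$ to $S_t$ and to its complement. Each $j$ lies in at most $J$ of the sets $S_t$. Since $\sum_id_{\ell,i}=0$,
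\[
|s_{tj}|\le\varsigma:=H\sqrt\ell\,(\ell/n)^\beta .
\]
Under Assumption~\ref{ass:noise}, Parseval's identity gives $\Cov(\bm Z_1,\dots,\bm Z_n)\preceq\I_n\otimes\F$. The $N$ filters are orthonormal, so
\begin{equation}\label{eq:dom}
\Cov(\bm U_1,\dots,\bm U_N)\preceq\I_N\otimes\F .
\end{equation}

\begin{lemma}\label{lem:support}
If each $\mathbf A_t$ vanishes outside $S_t\times S_t$ and $\|\mathbf A_t\|\le a$, then $\|N^{-1}\sum_t\mathbf A_t\|\le\epsilon a$.
\end{lemma}
\begin{proof}
For unit vectors $\bm u,\bm v$, the Cauchy--Schwarz inequality gives
$\sum_t|\bm u^\T\mathbf A_t\bm v|\le a\sum_t\|\bm u_{S_t}\|\,\|\bm v_{S_t}\|\le aJ$.
\end{proof}

\begin{lemma}\label{lem:bias}
$\|\sum_ic_i\Sig_{i\ell}-\V\|\le C\ell^{-q}\sum_k|k|^q\|\Gam_k\|$.
\end{lemma}
\begin{proof}
We have $\Sig_\ell=\sum_k\rho_\ell(k)\Gam_k$, where $\rho_\ell(k)=\sum_id_{\ell,i}d_{\ell,i+k}$ and $\rho_\ell(0)=1$. The function $\rho(x)=\int g(y)g(y+x)\,dy/\int g^2$ is smooth, even and bounded. Riemann sums of smooth compactly supported functions converge faster than any power, so $\rho_\ell(k)=\rho(k/\ell)+O(\ell^{-q})$ uniformly in $k$. Taylor's formula and the choice of the $c_i$ give $|\sum_ic_i\rho(x/i)-1|\le C\min(1,|x|^{2i_0})\le C|x|^q$. Hence $|\sum_ic_i\rho_{i\ell}(k)-1|\le C|k/\ell|^q$ for every integer $k$.
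\end{proof}

We use two published inequalities. For independent copies $\bm U,\bm U'$ of a centered Gaussian vector, a matrix-valued $C^1$ map $\mathbf G$ of at most exponential growth, and $\kappa\ge1$,
\begin{equation}\label{eq:pisier}
\E\|\mathbf G(\bm U)-\E\mathbf G(\bm U)\|^\kappa\le(\pi/2)^\kappa\,\E\|\mathbf G'(\bm U)[\bm U']\|^\kappa
\end{equation}
\citep[Theorem 2.2]{pisier}. For a symmetric $p\times p$ matrix $\mathbf X$ with centered jointly Gaussian entries, the noncommutative Khintchine inequality \citep{lpp} gives
\begin{equation}\label{eq:nck}
(\E\|\mathbf X\|^\kappa)^{1/\kappa}\le C\sqrt{\kappa+\log p}\ \|\E\mathbf X^2\|^{1/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\Sig=\Sig_\ell$ and $\The=\Sig(\I+\theta\Sig)^{-1}$. By Lemma~\ref{lem:bias}, it suffices to show for each $3\le\ell\le n$ that, with probability at least $1-Ce^{-3L}$,
\begin{equation}\label{eq:goal}
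\|\widehat\Sig_\ell-\Sig\|\le C\Delta,\qquad \Delta:=L\sqrt{\lambda p/N}+\epsilon/\theta+p\varsigma^2 .
\end{equation}
The proof is valid for any $L\ge\log(np)$. Note that $\theta\lambda\le\theta\lambda_F\le1/(C_0L)$. Since $\|\widehat\Sig_\ell\|\le4\lambda$, we may assume $\Delta\le\lambda$. Then
\begin{equation}\label{eq:wlog}
p\le\lambda N,\qquad L\le N,\qquad \epsilon/\theta\le\lambda,\qquad \|\bm s_t\|^2\le p\varsigma^2\le\lambda,\qquad \varsigma\le1 .
\end{equation}
If $\|\widehat\The_\ell\|\le2\lambda$, then
\[
\widehat\Sig_\ell-\Sig=(\I-\theta\widehat\The_\ell)^{-1}(\widehat\The_\ell-\The)(\I-\theta\The)^{-1}.
\]
Otherwise $\|\widehat\Sig_\ell-\Sig\|\le\lambda\le\|\widehat\The_\ell-\The\|$. In both cases $\|\widehat\Sig_\ell-\Sig\|\le4\|\widehat\The_\ell-\The\|$.

\paragraph{Step 1: a representation with bounded derivatives.}
Fix $t$ and suppress it. Let $\bm x=\bm s+\bm U$ and $\chi=\psi_{\tau/8}$, so that $|\chi|\le\tau/4$. Define
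\[
e_j(\bm x)=\psi_\tau(m_j+\chi(x_j))-\chi(x_j),\qquad
h_j(\bm x)=\begin{cases}2m_jx_j+m_j^2,&|m_j|\le3\tau/4,\\ \psi_\tau(m_j+\chi(x_j))^2-\chi(x_j)^2,&|m_j|>3\tau/4,\end{cases}
\]
and $h=\sum_jh_j$. In the first case $e_j=m_j$. In the second, $3\tau^2/16\le h_j\le4\tau^2$, $|e_j|+|h_j'|\le C\tau$ and $|e_j'|+|h_j''|\le C$.

Let $b^2=\sum_j\min(m_j^2,\tau^2)$ and $m_j^\circ=m_j\mathbf 1\{|m_j|\le3\tau/4\}$. For all $\bm x$,
\begin{equation}\label{eq:eh}
b^2/6\le h-2\langle\bm m^\circ,\bm x\rangle\le8b^2,\qquad \|\bm e\|+\|\nabla h\|\le Cb,\qquad \|\nabla\bm e\|+\|\nabla^2h\|\le C .
\end{equation}
The vector $\bm e$ is supported on $S$, and $\bm e$ and $h$ depend only on $\bm x_S$. Put
\[
\bm y=\bm x+\bm e,\qquad v=e^{-\theta h/2},\qquad \varrho=e^{-\theta(\|\bm x\|^2-\tr\Sig)/2},\qquad W=\varrho v,
\]
and, restoring the index $t$,
\[
\mathbf G=\frac1N\sum_tW_t(\bm y_t\bm y_t^\T-\The),\qquad \overline W=\frac1N\sum_tW_t .
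\]
With probability at least $1-2e^{-3L}$, all $|U_{tj}|\le3\sqrt L$, and hence all $|x_{tj}|\le\tau/8$. On this event $\bm Y_t=\bm y_t$ and $\|\bm Y_t\|^2=\|\bm x_t\|^2+h_t$. Consequently $\widehat\The_\ell-\The=\mathbf G/\overline W$.

\paragraph{Step 2: the weights.}
Let $Q_t=\|\bm U_t\|^2-\tr\Sig$ and
\[
\xi_t=\frac{\langle\bm s_t+\bm m_t^\circ,\bm U_t\rangle}{\sqrt\lambda(\sqrt\lambda+b_t)} .
\]
The variable $\xi_t$ is centered Gaussian with variance at most one. Since $\langle\bm m_t^\circ,\bm s_t\rangle=0$, \eqref{eq:eh} gives
\begin{equation}\label{eq:logW}
-C\theta\lambda(1+\xi_t^2)-5\theta b_t^2\ \le\ \log W_t+\theta Q_t/2\ \le\ C\theta\lambda(1+\xi_t^2)-\theta b_t^2/24 .
\end{equation}
We have $\|\Sig\|_F\le\lambda_F$. Thus, with probability at least $1-Ce^{-3L}$, $Q_t\le CL\lambda_F$ and $\xi_t^2\le CL$ for all $t$. Also $N^{-1}\sum_t\theta b_t^2\le\theta\epsilon p\tau^2\le C$. On this event Jensen's inequality gives $\overline W\ge c$.

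Let $\kappa=\lceil3L\rceil$. We claim that there is a random variable $A\ge1$ with $\|A\|_{L^{3\kappa}}\le C$ such that, for all $t$,
\begin{equation}\label{eq:A}
W_t\le Ae^{-\theta b_t^2/24},\quad \|\bm U_t\|^2\le ApL,\quad \theta^2\bm U_t^\T\F\bm U_t\le A,\quad \Big\|\sum_t\bm U_t\bm U_t^\T\Big\|\le A\lambda N .
\end{equation}
A maximum over $t$ costs only a factor $N^{1/(3\kappa)}\le e$, so the first three bounds can be checked for fixed $t$. The first follows from \eqref{eq:logW}, the inequality $\E e^{-xQ_t}\le e^{x^2\lambda_F^2}$ for $x\ge0$, and Cauchy--Schwarz, because $\kappa\theta\lambda_F\le4/C_0$ is small. For the next two, the $L^{3\kappa}$ norm of a nonnegative Gaussian quadratic form is at most $C\kappa$ times its mean, and $\tr\Sig\le p$, $\tr(\F\Sig)\le\lambda_F^2$.

For the last bound, \eqref{eq:dom} and Jensen's inequality allow us to replace the $\bm U_t$ by i.i.d.\ $N(0,\F)$ vectors. By Chevet's inequality and Gaussian concentration, the matrix with these columns has operator norm at most $C(\sqrt{\lambda N}+\sqrt p+\sqrt{\lambda\kappa})$ in $L^{6\kappa}$. This is $O(\sqrt{\lambda N})$ by \eqref{eq:wlog}.

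\paragraph{Step 3: the expectation of $\mathbf G$.}
Fix $t$ again. Completing the square gives $\E[\varrho\,\Phi(\bm x)]=(\E\varrho)\,\tE\Phi(\bm x)$, where under $\tE$
\[
\bm x\sim N(\bm s',\The),\qquad \bm s'=(\I+\theta\Sig)^{-1}\bm s .
\]
As in Step 2, $\E\varrho\le C$. By \eqref{eq:eh} and $\|\bm s'\|\le\sqrt\lambda$,
\[
\tE v\le\exp\{-\theta b^2/12+\theta b\sqrt\lambda+\theta^2\lambda b^2/2\}\le Ce^{-\theta b^2/24}.
\]
Combining this with the derivative bounds in \eqref{eq:eh}, we obtain
\begin{equation}\label{eq:four}
\|\tE\nabla^2v\|\le C\theta,\qquad \|\tE\nabla(v\bm e)\|\le C,\qquad \|\tE v\bm e\bm e^\T\|\le C/\theta,\qquad \|\tE\nabla v\|^2\le C\theta .
\end{equation}
Here $\nabla(v\bm e)$ is the Jacobian. Now write $\bm y=(\bm x-\bm s')+(\bm s'+\bm e)$. Gaussian integration by parts yields
\[
\tE[v(\bm y\bm y^\T-\The)]=\The(\tE\nabla^2v)\The+\tE[v(\bm s'+\bm e)(\bm s'+\bm e)^\T]+\mathbf K+\mathbf K^\T,
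\]
where $\mathbf K=\{\bm s'(\tE\nabla v)^\T+\tE\nabla(v\bm e)\}\The$.

The three matrices in \eqref{eq:four} vanish outside $S\times S$, and so does $(\tE\nabla v)(\tE\nabla v)^\T$. We average over $t$ and apply Lemma~\ref{lem:support}, using Cauchy--Schwarz for the terms that contain $\bm s'$. This gives
\[
\|\E\mathbf G\|\le C\big\{\epsilon\theta\lambda^2+\epsilon\lambda+\epsilon/\theta+p\varsigma^2+\lambda(p\varsigma^2\epsilon\theta)^{1/2}\big\}\le C(\epsilon/\theta+p\varsigma^2).
\]

\paragraph{Step 4: the fluctuation of $\mathbf G$.}
Apply \eqref{eq:pisier}. By \eqref{eq:dom} and Jensen's inequality, we may replace $\bm U'$ by $\bm\eta=(\bm\eta_t)$ with i.i.d.\ $N(0,\F)$ components. Let $\mathbf T_t=\I+\nabla\bm e_t$, a bounded diagonal matrix, and let $\bm z_t=\bm x_t+\nabla h_t/2$. Then $N\mathbf G'(\bm U)[\bm\eta]=\sum_t\mathbf X_t$, where
\[
\mathbf X_t=W_t\big\{\mathbf T_t\bm\eta_t\bm y_t^\T+\bm y_t\bm\eta_t^\T\mathbf T_t-\theta\langle\bm z_t,\bm\eta_t\rangle(\bm y_t\bm y_t^\T-\The)\big\}.
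\]
Given $\bm U$, these are independent centered Gaussian matrices, and
\[
\E_{\bm\eta}\mathbf X_t^2\preceq CW_t^2\big\{\lambda\|\bm y_t\|^2\I+p\,\bm y_t\bm y_t^\T+\theta^2\bm z_t^\T\F\bm z_t\,(\|\bm y_t\|^2\bm y_t\bm y_t^\T+\lambda^2\I)\big\}.
\]
By \eqref{eq:eh} and \eqref{eq:A}, $\|\bm y_t\|^2\le CApL$ and $\theta^2\bm z_t^\T\F\bm z_t\le CA(1+\theta b_t^2)$. Since $\lambda\le p$,
\[
\E_{\bm\eta}\mathbf X_t^2\preceq CA^4pL\,e^{-\theta b_t^2/24}(\lambda\I+\bm y_t\bm y_t^\T).
\]
Next, $\bm y_t\bm y_t^\T\preceq3(\bm U_t\bm U_t^\T+\bm s_t\bm s_t^\T+\bm e_t\bm e_t^\T)$. Lemma~\ref{lem:support} gives
\[
\Big\|\sum_te^{-\theta b_t^2/24}\bm e_t\bm e_t^\T\Big\|\le CN\epsilon/\theta\le C\lambda N .
\]
Therefore $\|\sum_t\E_{\bm\eta}\mathbf X_t^2\|\le CA^5L\lambda pN$. By \eqref{eq:nck},
\[
(\E\|\mathbf G-\E\mathbf G\|^\kappa)^{1/\kappa}\le CL\sqrt{\lambda p/N}.
\]
Markov's inequality turns this into a bound of the same order with failure probability $e^{-\kappa}$. Together with Steps 1--3, it proves \eqref{eq:goal}. \qed

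\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

Each of the four terms in \eqref{eq:R} has the form $x^{q/(q+a)}$, with $a=1/2,\,1,\,2$ and $1+2\beta$ respectively. The corresponding term of Theorem~\ref{thm:upper} is $\lambda x\ell^a$, up to the factor $L$. Also $R\ge n^{-q/(2q+1)}$, so the block lengths used below are admissible.

\paragraph{Upper bound.} If $R<1$, then $x\le R^{1+a/q}$ for each term, so $x\ell^a\le CR$. The bound $\|\widehat\V\|\le C\lambda$ handles both the exceptional event and the case $R=1$.

\paragraph{Lower bound.} Put $\ell=\lceil R^{-1/q}\rceil$ and $\kappa=\lceil CL\rceil$. Then $\ell^{-q}\ge cR$. The largest of the four terms is at least $R/4$, so it satisfies $x\ell^a\ge cR$.

Suppose that $J<\kappa$. If $p\le\lambda n$, the second and third terms are at most $\kappa^2$ times the first, because $\lambda_F/\lambda\le\sqrt{p/\lambda}$. If $p>\lambda n$, the first term exceeds one. So when the second or third term is the largest, the claim follows from the case $J=H=0$. It therefore suffices to prove, for each term, the lower bound
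\begin{equation}\label{eq:each}
c\kappa^{-12}\lambda\min(\ell^{-q},x\ell^a),
\end{equation}
without the factor $\kappa^{-12}$ for the first term, and assuming $J\ge\kappa$ for the second and third.

\emph{The first term.} Let $\bm\mu=0$. Let $\bm u_0$ be the unit vector that is constant and positive on the first $\lfloor p/2\rfloor$ coordinates and zero elsewhere. Let $\bm v$ vanish on those coordinates and have entries $\pm\alpha$ on the others, where
\[
\alpha=\tfrac12\min\big(\sqrt{\ell/n},\ \sqrt{\lambda/p}\,\ell^{-q}\big).
\]
With $\bm\varepsilon_t$ i.i.d.\ $N(0,\I)$, $\eta_t=\bm u_0^\T\bm\varepsilon_t$ and $\bar\eta_t=\ell^{-1}\sum_{i=0}^{\ell-1}\eta_{t-i}$, define
\[
\sqrt8\,\bm Z_t=\bm\varepsilon_t+(\sqrt\lambda-1)\eta_t\bm u_0+\bar\eta_t\bm v .
\]
The matrix $\F=(\I+2\lambda\bm u_0\bm u_0^\T+2\bm v\bm v^\T)/8$ is an admissible envelope. Moreover,
\[
8\sum_k|k|^q\|\Gam_k\|\le\ell^q(2\sqrt\lambda\|\bm v\|+\|\bm v\|^2)\le2\lambda,\qquad 8\V\bm u_0=\lambda\bm u_0+\sqrt\lambda\,\bm v .
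\]
Even if the whole sequence $(\eta_t)$ is revealed, changing one sign of $\bm v$ gives Kullback--Leibler divergence $2\alpha^2n/\ell\le1/2$. By Assouad's lemma \citep{tsy}, every estimator of $\bm v$ has worst-case $\ell_1$ risk at least $c\alpha p$, and hence $\ell_2$ risk at least $c\alpha\sqrt p$. The risk for $\V$ is thus at least $c\alpha\sqrt{\lambda p}$, as required.

\emph{The other terms.} Take the two models of Proposition~\ref{prop:test}. Divide them by $\sqrt2$, repeat each coordinate $r$ times, and pad with zero coordinates. The means remain in $\cM(J,H)$. The noise has envelope $\frac12(\I_d+\delta\mathbf P_i)\otimes\mathbf 1_r\mathbf 1_r^\T$, and it belongs to $\cZ(\lambda,\lambda_F)$ provided that
\[
rd\le p,\qquad r\le\lambda,\qquad r\sqrt d\le\lambda_F,\qquad r\delta\le\lambda(2\ell)^{-q}.
\]
The two long-run covariance matrices differ by at least $r\delta/4$ in the direction $\bm u\otimes\mathbf 1_r/\sqrt r$. Le Cam's two-point bound for mixtures shows that the risk is at least $cr\delta$. In each case we take $\delta$ as large as the conditions permit.

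For the third and fourth terms, use $(d,r)=(p,1)$ with cases (b) and (c). For the second term, use case (a) with
\[
r=\max(1,\lfloor\lambda/2\rfloor),\qquad d=\min(\lfloor\lambda_F^2/r^2\rfloor,\lfloor p/r\rfloor).
\]
Here $d\ge2$, $r\ge\lambda/4$ and $r\sqrt d\ge c\lambda_F$. Each choice gives \eqref{eq:each}. \qed

\subsection{Proof of Theorem~\ref{thm:band}}

For the upper bound we may assume $R_\nu<1$. Let $d=\lceil R_\nu^{-1/\nu}\rceil$ and $\ell=3\lceil R_\nu^{-1/q}\rceil$. Split the coordinates into consecutive groups of size $d$, the last possibly smaller. Apply $\widehat\V$ to each union of two adjacent groups, keeping $L=\log(np)$, and assemble the results into a block tridiagonal matrix.

The omitted entries have $|r-s|>d$, so they form a matrix of norm at most $d^{-\nu}$. The norm of a block tridiagonal matrix is at most three times the largest norm of a block. By \eqref{eq:goal}, Lemma~\ref{lem:bias} and a union bound, the risk is at most
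\[
CL\Big\{d^{-\nu}+\ell^{-q}+\sqrt{d\ell/n}+\sqrt d\,J\ell/n+d(J\ell/n)^2+dH^2\ell(\ell/n)^{2\beta}\Big\}\le CLR_\nu .
\]

For the lower bound, let $d=\lfloor R_\nu^{-1/\nu}\rfloor+1\le p$ and $\ell=\lceil R_\nu^{-1/q}\rceil$. Place the constructions of Section~\ref{app:minimax}, with $\lambda=1$ and dimension $d$, in the first $d$ coordinates. Their off-diagonal absolute row sums are at most $\ell^{-q}\le R_\nu\le(d-1)^{-\nu}$, so they belong to $\cZ_\nu$. They give the lower bound $cL^{-12}\min(\ell^{-q},y)$ for each of
\[
y=\sqrt{d\ell/n},\qquad y=\sqrt d\,J\ell/n\ \ (\text{if }J\ge2),\qquad y=dH^2\ell(\ell/n)^{2\beta}.
\]
For $J\le1$, the second term of $R_\nu$ is below the first. Hence one of these values of $y$ is always at least $cR_\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:contrast}}

(i) Assumption~\ref{ass:lin} implies $\sum_k|k|^q\|\Gam_k\|\le C$. By Lemma~\ref{lem:bias}, it suffices to compare $\widehat v_\ell(\bm u)$ with $\bm u^\T\Sig_\ell\bm u$. Let $\bm x_t=\bm s_t+\bm U_t$, and note that $\|\bm s_t\|\le C$.

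For unit $\bm u$, the vector $(\bm u^\T\bm U_t)_{t\le N}$ is the image of independent sub-Gaussian variables under a linear map of norm at most $C$. We apply the Hanson--Wright inequality \citep{rv}, truncating the linear process and passing to the limit if necessary. We also use the sub-Gaussian tail bound for linear forms and a $1/4$-net of the unit sphere of $\mathcal U$. With probability at least $1-Ce^{-3L}$, the following hold for all unit $\bm u\in\mathcal U$ and all $I\subset\{1,\dots,N\}$:
\begin{gather*}
\max_{t,j}|x_{tj}|\le\tau,\qquad \sum_{t\in I}(\bm u^\T\bm x_t)^2\le C(d+|I|L),\\
\Big|\frac1N\sum_t(\bm u^\T\bm x_t)^2-\bm u^\T\Sig_\ell\bm u\Big|\le C\sqrt{(d+L)/N}+p\varsigma^2 .
\end{gather*}
For $C_0$ large, the second bound gives $\sum_t\{(\bm u^\T\bm x_t)^2-\tau^2\}_+\le Cd$. By the first, $\bm Y_t-\bm x_t$ is supported on $S_t$ and has entries of size at most $3\tau$. Hence
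\[
\frac1N\sum_t|\bm u^\T(\bm Y_t-\bm x_t)|\le3\tau\epsilon\|\bm u\|_1\le3\tau\epsilon\sqrt p .
\]
The function $\min(x^2,\tau^2)$ is $2\tau$-Lipschitz, and (i) follows.

(ii) For the upper bound, use (i) with $d=1$ and $\ell=3\lceil R_{\rm av}^{-1/q}\rceil$, and project the estimate onto $[0,1]$. If $R_{\rm av}=1$ or $a_n>1$, the bound is trivial. For the lower bound, use the embedding of Section~\ref{app:minimax} with $(d,r)=(p,1)$ and $\ell=\lceil R_{\rm av}^{-1/q}\rceil$. The two values of $\bm u^\T\V\bm u$ differ by at least $\delta/4$. Cases (d), (a) and (c) of Proposition~\ref{prop:test} give the three terms. \qed

\section{Proof of Proposition~\ref{prop:test}}

Let $\varphi$ denote the standard normal density in any dimension, and let $\mathsf d_x$ be the point mass at $x$. For a finite measure $\Lambda$, let $\mathrm{CP}(\Lambda)$ be the compound Poisson law with L\'evy measure $\Lambda$. Throughout, $\kappa$ exceeds a large absolute constant.

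\subsection{Two approximation lemmas}

\begin{lemma}\label{lem:interp}
Let $P_i=N(\bm a_i,\I+\mathbf A_i)*\mathrm{CP}(\Lambda_i)$ for $i=0,1$, where $\mathbf A_i\succeq0$ and $\Lambda_0,\Lambda_1$ have equal mass. Then $\|P_1-P_0\|_1\le\|f\|_1$, where
\[
f=(\Lambda_1-\Lambda_0)*\varphi-\langle\bm a_1-\bm a_0,\nabla\varphi\rangle+\tfrac12\langle\mathbf A_1-\mathbf A_0,\nabla^2\varphi\rangle .
\]
\end{lemma}
\begin{proof}
Interpolate the triples $(\bm a_i,\mathbf A_i,\Lambda_i)$ linearly in $x\in[0,1]$. Differentiating the characteristic function in $x$ shows that
$P_1-P_0=\int_0^1f*N(\bm a_x,\mathbf A_x)*\mathrm{CP}(\Lambda_x)\,dx$.
Convolution with a probability measure contracts $L^1$.
\end{proof}

For $x\in[0,1]$ and a probability measure $Q$ on $\R$, let
\[
\Pi_{x,Q}=\{\mathsf d_0+xd^{-1/2}(Q-\mathsf d_0)\}^{\otimes d}.
\]
Under this law, each coordinate is selected independently with probability $x/\sqrt d$ and then receives a draw from $Q$.

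\begin{lemma}\label{lem:quad}
Let $\gamma=2\kappa^{-3/2}$. There are probability measures $Q_+,Q_-$ on $[-\kappa^{-1/2},\kappa^{-1/2}]$ with the following properties, where $\bar Q=(Q_++Q_-)/2$.

{\rm(i)} $\gamma^{-1}(Q_+-Q_-)*\varphi(y)=\{y+\vartheta(y)\}\varphi(y)$, with $\|\vartheta\|_{L^2(\varphi)}\le e^{-2\kappa}$.

{\rm(ii)} There are measures $\Xi_0,\Xi_1$ on $[0,1]\times\{Q_+,Q_-,\bar Q\}$, of equal mass at most $4\kappa^7$, such that
\[
\Big\|\int\Pi_{x,Q}*\varphi\ d(\Xi_0-\Xi_1)-\langle\bm u\bm u^\T-\I/d,\nabla^2\varphi\rangle\Big\|_1\le e^{-\kappa}.
\]
\end{lemma}
\begin{proof}
(i) Bernstein's inequality gives $|P'(0)|\le\kappa\sup_{[-1,1]}|P|$ for polynomials of degree at most $\kappa$. By the Hahn--Banach theorem, $P\mapsto P'(0)$ is represented on these polynomials by a signed measure of total variation at most $\kappa$. This measure has total mass zero. Multiply its positive and negative parts by $2/\kappa$, complete each to a probability measure by an atom at zero, and rescale the line by $\kappa^{-1/2}$. The moments $M_i$ of $Q_+-Q_-$ then satisfy $M_1=\gamma$, $M_i=0$ for the other $i\le\kappa$, and $|M_i|\le2$ for all $i$.

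Now use the Hermite expansion $\varphi(y-x)/\varphi(y)=\sum_ix^i\mathrm{He}_i(y)/i!$, in which $\|\mathrm{He}_i\|^2_{L^2(\varphi)}=i!$. It gives $\|\vartheta\|^2\le4\gamma^{-2}\sum_{i>\kappa}1/i!\le e^{-4\kappa}$.

(ii) Markov's inequality for polynomials, applied twice, gives $|P''(0)|\le4\kappa^4\sup_{[0,1]}|P|$ in degree at most $\kappa$. Let $\Xi$ be a signed measure on $[0,1]$ that represents $P''(0)$ and has total variation at most $4\kappa^4$.

Put $g_Q=Q*\varphi/\varphi-1$. It has mean zero under $\varphi$, and $\|g_Q\|^2_{L^2(\varphi)}\le e-1<2$. We have
\[
\frac{\Pi_{x,Q}*\varphi}{\varphi}(\bm y)=\prod_j\{1+xd^{-1/2}g_Q(y_j)\}=\sum_ix^iE_i(\bm y).
\]
The $E_i$ are orthogonal, and $\|E_i\|^2\le\binom di(2/d)^i\le2^i/i!$ uniformly in $d$. Integration against $\Xi$ therefore gives
\[
2E_2=\frac1d\sum_{j\ne j'}g_Q(y_j)g_Q(y_{j'})
\]
plus a remainder whose $L^2(\varphi)$ norm is at most $4\kappa^4(\sum_{i>\kappa}2^i/i!)^{1/2}\le e^{-2\kappa}$.

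Let $\Xi_0$ and $\Xi_1$ be the positive and negative parts of
\[
2\gamma^{-2}\,\Xi\otimes(\mathsf d_{Q_+}+\mathsf d_{Q_-}-2\mathsf d_{\bar Q}).
\]
This measure has mass zero and total variation at most $8\kappa^7$. By polarization,
\[
g_{Q_+}^{\otimes2}+g_{Q_-}^{\otimes2}-2g_{\bar Q}^{\otimes2}=\tfrac12(g_{Q_+}-g_{Q_-})^{\otimes2}.
\]
The main terms thus combine into $d^{-1}\sum_{j\ne j'}\{y_j+\vartheta(y_j)\}\{y_{j'}+\vartheta(y_{j'})\}$. Terms belonging to different unordered pairs are orthogonal. Hence this sum is within $Ce^{-2\kappa}$ in $L^2(\varphi)$ of
\[
\frac1d\sum_{j\ne j'}y_jy_{j'}=\frac{\langle\bm u\bm u^\T-\I/d,\nabla^2\varphi\rangle}{\varphi}.
\]
The total error in $L^2(\varphi)$ is at most $C\kappa^3e^{-2\kappa}\le e^{-\kappa}$, and it dominates the $L^1$ error.
\end{proof}

We compare laws on the time window $\{2-\ell,\dots,n+\ell-1\}$. Restricting afterwards to $\{1,\dots,n\}$ cannot increase total variation. For each of the at most $2n$ \emph{sites} $s\in\{2-\ell,\dots,n\}$, define the unit vector
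\[
\bm B_s=\ell^{-1/2}\mathbf 1_{\{s,\dots,s+\ell-1\}},
\]
and call its multiples \emph{boxes}. A coordinate that is a sum of at most $J/2$ boxes has at most $J$ jumps. The map $\bm z\mapsto\bm B_s\otimes\bm z$ is an isometry, so the errors in Lemma~\ref{lem:quad} are the same at every site. Whenever a random mean falls outside $\cM(J,H)$, we replace it by zero. This changes the law by at most the probability of that event.

\subsection{Case (a)}

Let $\bm G^i=\sum_s\bm B_s\otimes\bm\xi_s^i$, where the $\bm\xi^i_s$ are i.i.d.\ $N(0,\delta\mathbf P_i/\ell)$ and $\mathbf P_0=\I/d$. On $\{1,\dots,n\}$ this is a stationary process, with $\omega(k)=(\ell-|k|)_+/\ell^2$.

Under hypothesis $i$, generate at each site an independent Poisson process of \emph{episodes} $(x,Q)$ with intensity $\delta\,\Xi_i/(2\ell)$. Each episode adds $\bm B_s\otimes\bm z$ to the mean, with $\bm z\sim\Pi_{x,Q}$ drawn independently. By Lemmas~\ref{lem:interp} and \ref{lem:quad}(ii), the two laws of the data differ in $L^1$ by at most $n\delta e^{-\kappa}\le0.01$. It remains to enforce the limit on the number of jumps.

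The number $K$ of episodes has mean at most $4\kappa^7\delta n/\ell$. So with probability at least $0.99$,
\begin{equation}\label{eq:K}
K/\sqrt d\le400\kappa^{-5}J .
\end{equation}

\emph{Suppose $J\ge\kappa$.} Given the episodes, the number of boxes in a coordinate is a sum of independent Bernoulli variables with total mean at most $K/\sqrt d$. On \eqref{eq:K}, Chernoff's bound shows that it exceeds $J/2$ with probability at most $(800e\kappa^{-5})^{J/2}\le e^{-\kappa}$. A union bound over the $d$ coordinates completes this case.

\emph{Suppose $2\le J<\kappa$.} Now many coordinates may receive more than one box. We show that the prior can be changed to give each coordinate at most one box, with little effect on the law of the data.

Connect two episodes when their boxes overlap, and call the connected components \emph{clusters}. A cluster with more than $\kappa$ episodes forces $\kappa$ episodes into a window of $\kappa\ell$ sites. The count in such a window is Poisson with mean at most $2\kappa^8\delta\le2\kappa^{-4}$. Hence, except with probability $2n(2\kappa^{-4})^\kappa\le0.01$, every cluster has size at most $\kappa$.

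Condition on episodes $(s_a,x_a,Q_a)_{a\le K}$ for which this property and \eqref{eq:K} hold. In particular $K/\sqrt d\le400\kappa^{-4}$. The $d$ coordinate paths of the mean are then i.i.d.\ with law
\[
\pi=\mathop{\ast}_{a\le K}(\mathsf d_0+\zeta_a),
\]
where $\zeta_a$ is the image of $x_ad^{-1/2}(Q_a-\mathsf d_0)$ under $z\mapsto z\bm B_{s_a}$. Replace $\pi$ by
\[
\pi'=\mathsf d_0+\sum_{a\le K}\zeta_a .
\]
This is a probability measure with $\pi'\ge\mathsf d_0/2$, and it produces at most one box.

For a signed measure $\zeta$, write $[\zeta]=\zeta*\varphi/\varphi$, and take norms in $L^2(\varphi)$. Then $\|[\mathsf d_{\bm x}]\|=e^{\|\bm x\|^2/2}$. If $I$ is a subset of one cluster, the measure $\ast_{a\in I}\zeta_a$ has total variation at most $(2/\sqrt d)^{|I|}$. It is supported on vectors of squared length at most $|I|^2/\kappa\le|I|$. Therefore
\[
\big\|[\ast_{a\in I}\zeta_a]\big\|\le(4/\sqrt d)^{|I|}.
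\]
For a cluster $\mathcal C$, put $y_{\mathcal C}=4|\mathcal C|/\sqrt d\le1$ and
\[
f_{\mathcal C}=[\ast_{a\in\mathcal C}(\mathsf d_0+\zeta_a)]-1,\qquad f'_{\mathcal C}=\sum_{a\in\mathcal C}[\zeta_a].
\]
Expanding the convolution gives $\|f_{\mathcal C}\|\le2y_{\mathcal C}$ and $\|f_{\mathcal C}-f'_{\mathcal C}\|\le y_{\mathcal C}^2$. These functions have mean zero, and different clusters involve disjoint sets of times. Hence
\[
[\pi-\pi']=\sum_{\mathcal C}(f_{\mathcal C}-f'_{\mathcal C})+\sum_{\mathcal A:\,|\mathcal A|\ge2}\ \prod_{\mathcal C\in\mathcal A}f_{\mathcal C}
\]
is an orthogonal sum, where $\mathcal A$ ranges over sets of clusters. With $y=\sum_{\mathcal C}y_{\mathcal C}^2\le16\kappa K/d\le1/4$, we obtain
\[
\|[\pi-\pi']\|^2\le y^2+(e^{4y}-1-4y)\le17y^2 .
\]
Since $\pi'*\varphi\ge\varphi/2$, the squared Hellinger distance between $\pi*\varphi$ and $\pi'*\varphi$ is at most $34y^2$. For the $d$-fold products it is at most
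\[
34dy^2\le C\kappa^2K^2/d\le C\kappa^{-6}.
\]
Averaging over the episodes and adding the independent process $\bm G^i$ cannot increase total variation. The replacement therefore changes each of the two laws by at most $0.02+C\kappa^{-3}$, which proves case (a).

\subsection{Cases (b), (c) and (d)}

Take $\bm G^0=0$. With $\eta_s$ i.i.d.\ $N(0,1)$, let
\[
\xi_s=\sqrt\delta\,\ell^{-3/2}\sum_{i=0}^{\ell-1}\eta_{s-i},\qquad \bm G^1=\sum_s\xi_s\bm B_s\otimes\bm u .
\]
On $\{1,\dots,n\}$, the process $\bm G^1$ is $\sqrt\delta\,\bm u$ times a twice-iterated moving average of length $\ell$. So property 1 holds, with $\max_k\omega(k)\le1/\ell$. Since $\xi_s\sim N(0,\delta/\ell^2)$, the event
\[
\mathcal E=\{\max_s|\xi_s|\le\bar\xi\},\qquad \bar\xi=\kappa\sqrt\delta/\ell,
\]
has probability at least $0.99$.

\emph{Case (b).} At each site $s$ and coordinate $j$, add an independent compound Poisson multiple of $\bm B_s$ to the mean. Its L\'evy measure under the two hypotheses is
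\[
\Lambda_1=\frac{\bar\xi}{\gamma\sqrt d}(Q_++Q_-),\qquad
\Lambda_0=\Lambda_1+\frac{\xi_s}{\gamma\sqrt d}(Q_+-Q_-).
\]
Under hypothesis 1, the mean is independent of $\xi$ and hence of $\bm G^1$. Under hypothesis 0, $\xi$ is only a latent variable of the prior, and we set the mean to zero off $\mathcal E$. On $\mathcal E$, the measure $\Lambda_0$ is nonnegative and has the same mass as $\Lambda_1$.

Given $\xi\in\mathcal E$, the process $\bm G^1$ is a deterministic shift. Lemmas~\ref{lem:interp} and \ref{lem:quad}(i) bound the $L^1$ distance between the two conditional laws by
\[
\sum_{s,j}|\xi_s|d^{-1/2}e^{-2\kappa}\le2nd\kappa e^{-2\kappa}\le0.01 .
\]
The number of boxes in a coordinate is Poisson with mean at most $4n\bar\xi/(\gamma\sqrt d)\le2\kappa^{-7/2}J$. It exceeds $J/2$ with probability at most $e^{-J}\le e^{-\kappa}$. A union bound and integration over $\xi$ complete this case.

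\emph{Case (c).} Let $\bm\mu^1=0$, and let $\bm\mu^0$ have the law of $\bm G^1$. The two laws of the data coincide. On $\mathcal E$,
\[
|\mu^0_{tj}-\mu^0_{t'j}|\le\frac{2\bar\xi\min(\ell,|t-t'|)}{\sqrt{d\ell}}\le2\kappa\sqrt{\frac\delta{d\ell}}\Big(\frac{|t-t'|}\ell\Big)^\beta\le H\Big(\frac{|t-t'|}n\Big)^\beta ,
\]
so $\bm\mu^0\in\cM(0,H)$.

\emph{Case (d).} Let both means be zero, and let $\mathbf C$ be the covariance matrix of $(\bm u^\T\bm G^1_t)_{t\le n}$. The Kullback--Leibler divergence of $N(0,\I+\mathbf C)$ from $N(0,\I)$ is at most $\|\mathbf C\|_F^2/4\le n\delta^2/(4\ell)\le1/4$. Pinsker's inequality completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem[Alqallaf et al.(2009)]{alq} Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). Propagation of outliers in multivariate data. \emph{Ann. Statist.} 37.
\bibitem[Andrews(1991)]{andrews} Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica} 59.
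\bibitem[Bai and Wu(2023)]{bw} Bai, L. and Wu, W. (2023). Difference-based covariance matrix estimate in time series nonparametric regression with applications to specification tests. arXiv:2303.16599.
\bibitem[Breitung and Eickmeier(2011)]{be} Breitung, J. and Eickmeier, S. (2011). Testing for structural breaks in dynamic factor models. \emph{J. Econometrics} 163.
\bibitem[Cai et al.(2010)]{czz} Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. \emph{Ann. Statist.} 38.
\bibitem[Chan(2022)]{chan} Chan, K. W. (2022). Optimal difference-based variance estimators in time series: a general framework. \emph{Ann. Statist.} 50.
\bibitem[Chen et al.(2022)]{cww} Chen, L., Wang, W. and Wu, W. B. (2022). Inference of breakpoints in high-dimensional time series. \emph{J. Amer. Statist. Assoc.} 117.
\bibitem[Comminges et al.(2021)]{ccnt} Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.} 49.
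\bibitem[Diakonikolas et al.(2025)]{dikp} Diakonikolas, I., Iakovidis, G., Kane, D. M. and Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.
\bibitem[Driscoll and Kraay(1998)]{dk} Driscoll, J. C. and Kraay, A. C. (1998). Consistent covariance matrix estimation with spatially dependent panel data. \emph{Rev. Econ. Statist.} 80.
\bibitem[Kotekal and Gao(2024)]{kg} Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\bibitem[Lepski(1991)]{lepski} Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.
\bibitem[Lepski et al.(1999)]{lns} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\bibitem[Li et al.(2022)]{lcww} Li, J., Chen, L., Wang, W. and Wu, W. B. (2022). $\ell^2$ inference for change points in high-dimensional time series via a two-way MOSUM. arXiv:2208.13074.
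\bibitem[Liu et al.(2026)]{lsf} Liu, Y., Song, F. and Feng, L. (2026). Difference-based high-dimensional long-run covariance matrix estimation for mean-shift time series. arXiv:2603.17226.
\bibitem[Lounici and Pacreau(2023)]{lp} Lounici, K. and Pacreau, G. (2023). Robust covariance estimation with missing values and cell-wise contamination. arXiv:2306.00752.
\bibitem[Lust-Piquard and Pisier(1991)]{lpp} Lust-Piquard, F. and Pisier, G. (1991). Non commutative Khintchine and Paley inequalities. \emph{Ark. Mat.} 29.
\bibitem[Newey and West(1987)]{nw} Newey, W. K. and West, K. D. (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. \emph{Econometrica} 55.
\bibitem[Onatski and Wang(2021)]{ow} Onatski, A. and Wang, C. (2021). Spurious factor analysis. \emph{Econometrica} 89.
\bibitem[Pisier(1986)]{pisier} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206. Springer.
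\bibitem[Rudelson and Vershynin(2013)]{rv} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.
\bibitem[Tsybakov(2009)]{tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Wang et al.(2008)]{wbcl} Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36.
\bibitem[Windham(1995)]{windham} Windham, M. P. (1995). Robustifying model fitting. \emph{J. R. Stat. Soc. B} 57.
\bibitem[Wu and Zhao(2007)]{wz} Wu, W. B. and Zhao, Z. (2007). Inference of trends in time series. \emph{J. R. Stat. Soc. B} 69.
\end{thebibliography}

\end{document}
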